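\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sX}{{\mathsf X}}
\newcommand{\sA}{{\mathsf A}}
\newcommand{\sS}{{\mathsf S}}
\newcommand{\sL}{{\mathsf L}}
\newcommand{\sF}{{\mathsf F}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Cor}{Cor}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\begin{document}

\title{Maximum Causal Entropy IRL in Mean-Field Games:\\
Doubly Exponential Convergence without Condition Numbers}
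\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies maximum causal entropy inverse reinforcement learning (IRL) for discounted stationary mean-field games (MFGs) with finite state and action spaces and linear rewards. Anahtarci, Kariksiz and Saldi solve the dual of this problem by gradient descent, with a sublinear rate in general and a linear rate under a span condition. Both rates need a dual minimizer, and none exists once some policy is suboptimal for the expert's reward. We give a predictor-corrector algorithm whose duality gap after $k$ iterations is at most $\exp(1-e^{k/(163n)})/(1-\beta)$ on every instance, where $n$ is the number of state-action pairs and $\beta$ is the discount factor. Every iterate is an exact mean-field equilibrium for the unknown reward. An iteration solves at most one linear system and $n+1$ linear programs, whose sizes do not depend on the accuracy. With the recent strongly polynomial algorithm for linear programming, accuracy $\varepsilon$ therefore costs $\log\log(1/\varepsilon)$ times a polynomial in the dimensions, counted in real-number operations. The same bound holds for entropy maximization under arbitrary real linear constraints.
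\end{abstract}

\section{Introduction}

Mean-field games (MFGs), which go back to \citet{HuMaCa06} and \citet{LaLi07}, describe large populations whose members interact only through the distribution of their states. In the stationary version, a mean-field equilibrium (MFE) consists of a policy that is a best response to a state distribution and also keeps that distribution invariant.

In inverse reinforcement learning (IRL) one observes an equilibrium without knowing the reward behind it. Finite-horizon MFGs are treated by \citet{ChZhLiHu22} with a maximum margin method and by \citet{ChZhLiWi23} with an adversarial one. For Markov decision processes, the maximum causal entropy principle of \citet{ZiBaDe10} selects one of the policies that match the observed features, and \citet{ZhBlBa18} extend it to an infinite horizon.

The work closest to ours is \citet{AnKaSa24}, who bring this principle to discounted stationary MFGs. They rewrite the problem as a convex program over occupation measures and run constant-step gradient descent on its dual. Their convergence theorem gives a dual error $O(1/k)$ and, under a span condition, geometric convergence. The constants involve the distance to a dual minimizer and the smallest Hessian eigenvalue on a ball around it. \citet{AnKaSa25} pass to kernel-based rewards, and \citet{AlSaAnKa26} prove geometric convergence to a dual minimizer in a gauge-fixed average-reward version. Proposition~\ref{prop-gd} shows that the discounted dual has no minimizer unless every policy is optimal for the expert's reward. We therefore look for a guarantee that does not refer to a minimizer or to any other numerical feature of the instance.

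The convex program in question is an entropy maximization over a polytope, for which algorithms with running time polynomial in $\log(1/\varepsilon)$ are known. \citet{StVi19} use the ellipsoid method. The interior-point method of \citet[Theorem~1.9]{BuLiNiWa20} takes $O(\sqrt n\log(C/\varepsilon))$ Newton steps, where $C$ depends on the instance through, among other things, the inverse facet gap of its Newton polytope. For the special case of matrix scaling, \citet{LiSaWi00} and \citet{DaRa24} reach marginal error $\varepsilon$ in $\poly(n)\log(1/\varepsilon)$ operations, with no condition number. Newton's method needs only $O(\log\log(1/\varepsilon))$ steps near a nondegenerate minimizer, but the usual bounds on the time to get near it depend on the data.

For linear programs (LPs), bounds that depend only on the constraint matrix are available \citep{VaYe96,DaNaVe20}, and \citet{CuLiMi26} obtain such a bound for separable convex quadratic programs. Very recently, general LPs were shown to be solvable in strongly polynomial time. We use the version in the preprint \citet{SPLP26}, which credits the first such algorithm to OpenAI. Combining an exact LP solver with repeated piecewise linear approximation, in the manner of \citet{HoSh90}, maximizes entropy in $O(\log(1/\varepsilon))$ rounds. We reduce the dependence on the accuracy exponentially, to $O(n\log\log(1/\varepsilon))$ rounds, with an absolute constant. We do not know of an earlier bound for this problem that is doubly logarithmic in the accuracy, polynomial in the dimensions and free of condition numbers.

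Several ingredients are borrowed. Our corrector is a Hochbaum--Shanthikumar step on a square-root grid. The coordinatewise maxima over near-optimal sets are modeled on the max central path of \citet{AlDaLoNaVe22}, as is the guess that each coordinate either stays constant or falls in proportion to the gap. Comparing consecutive iterates to detect vanishing variables is the idea of the Tapia indicators \citep{ElTaZh94}. The new part is the use of these guesses in one least-squares prediction, together with a potential argument showing that they are seldom wrong.

\subsection{Contributions}

\begin{itemize}
\item[1.] We give an algorithm for the IRL problem of \citet{AnKaSa24} that converges doubly exponentially in the entropy, the dual value, the Boltzmann distribution and the policy. The rate depends only on the number of state-action pairs. No span condition, interior point or dual minimizer is assumed, and every iterate is an exact MFE (Theorem~\ref{thm-main}).
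\item[2.] We deduce that accuracy $\varepsilon$ costs $\log\log(1/\varepsilon)$ times a polynomial in the dimensions, for arbitrary real data (Corollary~\ref{cor-ops}). The result extends to general entropy maximization and unconstrained geometric programming (Remark~\ref{rem-general}).
\end{itemize}

\noindent\textbf{Notation.}
Logarithms are natural and $0\log0=0$. Scalar functions and inequalities are applied to vectors coordinatewise. For $s\ge0$ and $t>0$ let $\kl(s,t)=s\log(s/t)-s+t$, and put $\kl(0,0)=0$ and $\kl(s,0)=\infty$ for $s>0$. For nonnegative vectors, $D(\nu\|\nu')=\sum_j\kl(\nu_j,\nu'_j)$. Applying $\log y\le y-1$ at $y=\sqrt{t/s}$ and at $y=s/t$ gives
\begin{equation}\label{eq-kl}
(\sqrt s-\sqrt t)^2\le \kl(s,t)\le (s-t)^2/t \qquad (s\ge0,\ t>0).
\end{equation}
The first inequality also holds for $t=0$.

\section{Maximum Causal Entropy Problem in MFGs}\label{sec-model}

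We use the model of \citet{AnKaSa24}. The state space $\sX$ and the action space $\sA$ are finite, $p(\cdot|x,a,\mu)$ is the transition probability under the state-measure $\mu$, and $\beta\in(0,1)$. The reward is $r_E(x,a,\mu)=\langle\theta_E,f(x,a,\mu)\rangle$, where the feature map $f$ takes values in $\R^d$. For a stationary policy $\pi$, let $E^{\pi,\mu}$ be the expectation when $x(0)\sim\mu$ and the mean-field term is held at $\mu$, and set
\[
J_\mu(\pi)=E^{\pi,\mu}\Big[\sum_{t\ge0}\beta^t\,r_E(x(t),a(t),\mu)\Big].
\]

\begin{definition}
The pair $(\pi,\mu)$ is an MFE if $\pi$ maximizes $J_\mu$ and $\mu$ is invariant under $\pi$, that is, $\mu=\sum_{x,a}p(\cdot|x,a,\mu)\,\pi(a|x)\,\mu(x)$.
\end{definition}

The expert follows an MFE $(\pi_E,\mu_E)$. Let
$\langle f\rangle_\pi=E^{\pi,\mu_E}[\sum_{t\ge0}\beta^tf(x(t),a(t),\mu_E)]$.
The learner knows $p$, $f$, $\beta$, $\mu_E$ and $\langle f\rangle_{\pi_E}$, but not $\theta_E$, and solves
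\[
\begin{array}{lll}
\mathbf{(OPT_1)}&\text{maximize}_\pi & H(\pi)=E^{\pi,\mu_E}\big[-\sum_{t\ge0}\beta^t\log\pi(a(t)|x(t))\big]\\[4pt]
&\text{subject to}& \mu_E\text{ is invariant under }\pi,\qquad \langle f\rangle_\pi=\langle f\rangle_{\pi_E}.
\end{array}
\]
A feasible $\pi$ satisfies $J_{\mu_E}(\pi)=\langle\theta_E,\langle f\rangle_{\pi_E}\rangle=J_{\mu_E}(\pi_E)$. Hence $(\pi,\mu_E)$ is an MFE for every feasible $\pi$.

\subsection{Convex Form of $\mathbf{(OPT_1)}$ and Its Dual}

We recall the convex reformulation of \citet{AnKaSa24} in matrix notation. Number the pairs $(x,a)$ with $\mu_E(x)>0$ by $j=1,\dots,n$, and let $m=d+2|\sX|$. Define the columns of $M\in\R^{m\times n}$ and the vectors $w\in\R^n$, $b\in\R^m$ by
\[
M_j=\big(f(x,a,\mu_E),\,\mathbf 1_x,\,p(\cdot|x,a,\mu_E)\big),\quad
w_j=\log\mu_E(x),\quad
b=\big((1-\beta)\langle f\rangle_{\pi_E},\,\mu_E,\,\mu_E\big),
\]
where $\mathbf 1_x$ is the indicator vector of $x$. With $\varphi(t)=t\log t-t$, consider
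\[
\begin{array}{lll}
\mathbf{(OPT_2)}&\text{minimize}_\nu & \Phi(\nu)=\sum_j\big(\varphi(\nu_j)-w_j\nu_j\big)\\[4pt]
&\text{subject to}& \nu\in K=\{\nu\in\R^n:\ M\nu=b,\ \nu\ge0\}.
\end{array}
\]
If $\mu_E$ is invariant under $\pi$, then $(x(t),a(t))$ has law $\nu(x,a)=\mu_E(x)\pi(a|x)$ for all $t$. It follows that $\pi$ is feasible for $\mathbf{(OPT_1)}$ exactly when this $\nu$ lies in $K$, and then
\begin{equation}\label{eq-H}
(1-\beta)H(\pi)=-1-\Phi(\nu).
\end{equation}
Conversely, each $\nu\in K$ comes from the policy $\pi_\nu(a|x)=\nu(x,a)/\mu_E(x)$, defined arbitrarily where $\mu_E(x)=0$. Thus $K$ is a nonempty polytope of probability vectors. The strictly convex function $\Phi$ has a unique minimizer $\nu^*$ on $K$, and $\pi^*=\pi_{\nu^*}$ solves $\mathbf{(OPT_1)}$. Let $\sS=\{j:\nu^*_j>0\}$, and let $M_\sS$ consist of the columns indexed by $\sS$.

For $z\in\R^m$ put $v(z)=w+M^{\top}z$ and $Z(z)=\sum_je^{v_j(z)}$. The dual objective and the Boltzmann distribution are
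\[
g(z)=\frac{\log Z(z)-\langle b,z\rangle}{1-\beta},\qquad q(z)=\frac{e^{v(z)}}{Z(z)}.
\]
Under the substitution $z=(\theta,(1-\beta)\lambda,(1-\beta)\xi)$, these are the function $g(\theta,\lambda,\xi)$ and the distribution $\nu^*_{\theta,\lambda,\xi}$ of \citet{AnKaSa24}. The next lemma collects standard facts on information projections \citep[see][]{Cs75}.

\begin{lemma}\label{lem-basic}
Let $\nu\in K$ and $z\in\R^m$.
\begin{itemize}
\item[(a)] The vector $\nu$ vanishes outside $\sS$, and $(\log\nu^*_j-w_j)_{j\in\sS}$ is orthogonal to $\ker M_\sS$.
\item[(b)] $(1-\beta)\big(H(\pi^*)-H(\pi_\nu)\big)=\Phi(\nu)-\Phi(\nu^*)=D(\nu\|\nu^*)$.
\item[(c)] $D(\nu\|e^{v(z)})=D(\nu\|\nu^*)+D(\nu^*\|e^{v(z)})$.
\item[(d)] $(1-\beta)\big(g(z)-H(\pi^*)\big)=D(\nu^*\|q(z))\le D(\nu^*\|e^{v(z)})$.
\end{itemize}
\end{lemma}

\begin{proof}
If $\nu_j>0=\nu^*_j$ for some $j$, then the derivative of $\Phi$ at $\nu^*$ in the direction $\nu-\nu^*$ is $-\infty$, which contradicts optimality. Since $\nu^*$ is positive on $\sS$, every direction in $\ker M_\sS$ is feasible at $\nu^*$, and the first-order condition completes (a). Part (b) follows from \eqref{eq-H}, part (a) and
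\[
\Phi(\nu)-\Phi(\nu^*)=D(\nu\|\nu^*)+\sum_{j\in\sS}(\log\nu^*_j-w_j)(\nu_j-\nu^*_j).
\]
On $K$ we have $D(\nu\|e^{v(z)})=\Phi(\nu)-\langle b,z\rangle+Z(z)$. Subtracting the same identity for $\nu^*$ gives (c). Finally, $D(\nu^*\|q(z))=\Phi(\nu^*)+1-\langle b,z\rangle+\log Z(z)$. Now (d) follows from \eqref{eq-H} and $1+\log Z\le Z$.
\end{proof}

\subsection{Scope of the Gradient Descent Guarantee}

The span condition of \citet[Assumption~1]{AnKaSa24} asks that the columns of $M$ span $\R^m$. It cannot hold as stated, because the second and third blocks of every column have the same sum. Restricting the dual variables to a subspace repairs this, but it does not produce a minimizer.

\begin{proposition}\label{prop-gd}
Suppose that some policy does not maximize $J_{\mu_E}$. Then $g$ has no minimizer. Moreover, the iterates of gradient descent with any constant step size, in the variables $z$ or $(\theta,\lambda,\xi)$, satisfy $\sum_k\|q(z^k)-\nu^*\|_1=\infty$.
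\end{proposition}

\begin{proof}
Assume that $\nu^*_j>0$ for all $j$. By the third block of $M\nu^*=b$, no action leads out of the support of $\mu_E$. Let $V^*$ and $Q^*$ be the optimal value and action-value functions for $r_E$ at $\mu_E$. Every policy $\pi$ satisfies
\[
\max J_{\mu_E}-J_{\mu_E}(\pi)=E^{\pi,\mu_E}\Big[\sum_{t\ge0}\beta^t\big(V^*(x(t))-Q^*(x(t),a(t))\big)\Big],
\]
and the summands are nonnegative. As $\pi^*$ is optimal, $V^*(x)=Q^*(x,a)$ on all $n$ pairs. Then every policy is optimal, a contradiction. So $\nu^*$ has a zero entry, and Lemma~\ref{lem-basic}(a) shows that $q(z)\notin K$ for all $z$. Hence $\nabla g(z)=M(q(z)-\nu^*)/(1-\beta)$ never vanishes. If the series were finite, the gradients would be summable, and the iterates would converge to a point where the gradient vanishes.
\end{proof}

\section{Predictor-Corrector Algorithm for $\mathbf{(OPT_2)}$}\label{sec-alg}

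The algorithm has two parts. The corrector turns a good guess of $\nu^*$ into a certified primal-dual pair. The predictor produces a guess at a much finer accuracy than the current one. Throughout, $R=\lceil36\sqrt n\,\rceil$.

\begin{definition}
Let $\delta>0$. A vector $U\in\R^n$ is a \emph{$\delta$-envelope} if $U_j\ge\nu^*_j$ and $\kl(U_j,\nu^*_j)\le2\delta$ for all $j$.
\end{definition}

The support of an envelope is $\sS$. The first condition bounds $\nu^*_j$ from above. The second bounds $\log\nu^*_j$ from below, even when $\nu^*_j$ is far smaller than $\delta$.

\subsection{The Corrector}

Given a guess $c\in\R^n$ with $c\ge0$ and a level $\delta>0$, define the intervals
\[
T_j=\big\{t\ge0:\ |\sqrt t-\sqrt{c_j}|\le(R+2)\sqrt\delta\big\}.
\]
Divide $T_j$ into $4n(R+2)$ cells of equal length in the variable $\sqrt t$. Let $\hat\varphi_j$ be the function on $T_j$ that is affine in $t$ on each cell and agrees with $\varphi$ at the endpoints of the cells. On a cell $[t_0,t_1]$ we have $\sqrt{t_1}-\sqrt{t_0}\le\sqrt\delta/(2n)$, and $\varphi$ lies between its chord and its tangent at $t_1$. The largest difference of these two lines on the cell is $\kl(t_0,t_1)$, which is at most $4(\sqrt{t_1}-\sqrt{t_0})^2$ by \eqref{eq-kl}. Therefore
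\begin{equation}\label{eq-interp}
\varphi\le\hat\varphi_j\le\varphi+\delta/n^2\qquad\text{on }T_j.
\end{equation}
The procedure $\Cor(c,\delta)$ has three steps.
\begin{itemize}
\item[1.] Solve the LP
\[
\text{minimize }\ \sum_j\big(\hat\varphi_j(\nu_j)-w_j\nu_j\big)\quad\text{subject to }\ M\nu=b,\quad \nu\in\textstyle\prod_jT_j .
\]
Reject if it is infeasible. Otherwise let $\nu$ be an optimal solution and $z$ an optimal multiplier for $M\nu=b$. By LP duality, each $\nu_j$ minimizes over $T_j$ the function
\[
\psi_j(t)=\hat\varphi_j(t)-v_j(z)\,t+e^{v_j(z)}.
\]
\item[2.] Reject if $\|\sqrt\nu-\sqrt c\,\|_\infty>(R+1)\sqrt\delta$.
\item[3.] Form the intervals $I_j=\{t\in T_j:\psi_j(t)\le2\delta/n\}$ and solve the $n$ LPs
\[
U_j=\max\big\{\nu'_j:\ M\nu'=b,\ \nu'\in\textstyle\prod_iI_i\big\}.
\]
Accept and return $(\nu,z,U)$.
\end{itemize}

\begin{lemma}\label{lem-cor}
The corrector has the following properties.
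\begin{itemize}
\item[(a)] If it reaches step 3, then the LPs there are feasible, $\nu\in K$, $D(\nu\|e^{v(z)})\le\delta$, and $U$ is a $\delta$-envelope.
\item[(b)] If $\|\sqrt c-\sqrt{\nu^*}\|_\infty\le R\sqrt\delta$, then it accepts.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Clearly $\nu\in K$. Write $v=v(z)$. Since $\kl(t,e^{v_j})=\varphi(t)-v_jt+e^{v_j}$, inequality \eqref{eq-interp} reads
\begin{equation}\label{eq-psi}
\kl(t,e^{v_j})\le\psi_j(t)\le\kl(t,e^{v_j})+\delta/n^2\qquad(t\in T_j).
\end{equation}
We claim that $e^{v_j}\in T_j$. By step 2, $\nu_j<\max T_j$. As $\nu_j$ minimizes $\psi_j$, the number $v_j$ is at most the right derivative of $\hat\varphi_j$ at $\nu_j$. This derivative is the slope of a chord of $\varphi$, so $v_j\le\log\max T_j$. If $\min T_j=0$, the claim follows. Otherwise step 2 also gives $\nu_j>\min T_j$, and the left derivative yields $v_j\ge\log\min T_j$.

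By the claim and \eqref{eq-psi},
\[
\kl(\nu_j,e^{v_j})\le\psi_j(\nu_j)\le\psi_j(e^{v_j})\le\delta/n^2.
\]
Summing over $j$ and using Lemma~\ref{lem-basic}(c), we get
\[
D(\nu\|\nu^*)+D(\nu^*\|e^v)=D(\nu\|e^v)\le\delta/n.
\]
In particular $\|\sqrt\nu-\sqrt{\nu^*}\|_\infty\le\sqrt\delta$ by \eqref{eq-kl}, so $\nu^*_j\in T_j$ by step 2. Then \eqref{eq-psi} gives $\psi_j(\nu^*_j)\le\delta/n+\delta/n^2\le2\delta/n$. Hence $\nu^*$ is feasible in step 3 and $U\ge\nu^*$. Any $\nu'$ that is feasible in step 3 satisfies
\[
D(\nu'\|\nu^*)\le D(\nu'\|e^v)\le\sum_i\psi_i(\nu'_i)\le2\delta.
\]
Choosing $\nu'$ with $\nu'_j=U_j$ gives $\kl(U_j,\nu^*_j)\le2\delta$.

(b) The point $\nu^*$ is feasible in step 1. By \eqref{eq-interp} and the optimality of $\nu$, we have $\Phi(\nu)\le\Phi(\nu^*)+\delta/n$. Lemma~\ref{lem-basic}(b) and \eqref{eq-kl} give $\|\sqrt\nu-\sqrt{\nu^*}\|_\infty\le\sqrt\delta$, so step 2 does not reject.
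\end{proof}

We will need successive envelopes to decrease, but no faster than the level. This can be arranged by clipping.

\begin{lemma}\label{lem-clip}
Let $s>0$, let $U$ be a $\delta$-envelope, and let $U'$ be an $e^{-s}\delta$-envelope. Then $U^+=\min\{U,\max\{U',e^{-s}U\}\}$ is an $e^{-s}\delta$-envelope, and $e^{-s}U\le U^+\le U$.
\end{lemma}

\begin{proof}
The last assertion and $U^+\ge\nu^*$ are immediate, and all the vectors vanish outside $\sS$. Fix $j\in\sS$. The function $\kl(\cdot,\nu^*_j)$ is convex, vanishes at $\nu^*_j$ and increases to the right of it. If $U^+_j\le U'_j$, we are done. Otherwise $U^+_j=e^{-s}U_j\le e^{-s}U_j+(1-e^{-s})\nu^*_j$, so $\kl(U^+_j,\nu^*_j)\le e^{-s}\kl(U_j,\nu^*_j)\le2e^{-s}\delta$.
\end{proof}

\subsection{The Predictor}

Suppose that the last accepted step lowered the level from $e^{\ell}\delta$ to $\delta$ and the envelope from $U^-$ to $U$, where $e^{-\ell}U^-\le U\le U^-$. We want a guess at the level $\delta'=e^{-s}\delta$. Define the sets of \emph{large} and \emph{falling} coordinates by
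\[
\sL=\{j\in\sS:\ U_j\ge8\delta\},\qquad \sF=\{j\in\sS:\ U_j\le e^{-\ell/3}U^-_j\}.
\]
For $j\in\sS$, choose a base point $u_j$ and a curvature $h_j$ as follows:
\[
u_j=\begin{cases}e^{-s}U_j,& j\in\sF\setminus\sL,\\ U_j,&\text{otherwise,}\end{cases}
\qquad\qquad
h_j=\begin{cases}1/u_j,& j\in\sL,\\ \delta'/u_j^2,&\text{otherwise.}\end{cases}
\]
Let $\tilde\nu\in\R^\sS$ be the solution of
\begin{equation}\label{eq-ls}
\text{minimize }\ \sum_{j\in\sS}\Big((\log u_j-w_j)\,y_j+\frac{h_j}2(y_j-u_j)^2\Big)\quad\text{subject to }\ M_\sS\,y=b.
\end{equation}
There are no sign constraints, so $\tilde\nu$ is found by solving one linear system. The output $c=\Pre(\delta,U,U^-,\ell,s)$ is given by $c_j=\max\{\tilde\nu_j,0\}$ for $j\in\sL$ and $c_j=0$ for all other $j$.

The analysis uses the following quantities, which the algorithm does not compute:
\begin{equation}\label{eq-margins}
\alpha_j=\log\frac{U_j}{\nu^*_j}\ge0,\qquad \gamma_j=\log\frac{\delta}{U_j(1+\alpha_j)}\qquad(j\in\sS).
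\end{equation}
We call them the \emph{margins} of $(\delta,U)$, and write $\alpha^-_j,\gamma^-_j$ for the margins of $(e^\ell\delta,U^-)$.

\begin{lemma}\label{lem-pre}
Let $s\ge2$. Suppose that $\alpha_j>2s$ for all $j\in\sF$ and that $|\gamma_j|>2s$ for all $j\in\sS\setminus\sF$. Then $\|\sqrt c-\sqrt{\nu^*}\|_\infty\le R\sqrt{\delta'}$.
\end{lemma}

\begin{proof}
For $j\in\sS$ put $\Delta_j=\tilde\nu_j-\nu^*_j$ and
\[
\eta_j=\log(\nu^*_j/u_j)-h_j(\nu^*_j-u_j).
\]
The optimality condition for \eqref{eq-ls} says that $(\log u_j-w_j+h_j(\tilde\nu_j-u_j))_{j\in\sS}$ is orthogonal to $\ker M_\sS$. Subtracting this vector from the one in Lemma~\ref{lem-basic}(a), we find that $(\eta_j-h_j\Delta_j)_{j\in\sS}$ is orthogonal to $\ker M_\sS$, which contains $\Delta$. Thus $\sum_jh_j\Delta_j^2=\sum_j\eta_j\Delta_j$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq-res}
\sum_{j\in\sS}h_j\Delta_j^2\le\sum_{j\in\sS}\eta_j^2/h_j .
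\end{equation}
We bound each term on the right.

First let $j\in\sL$. By \eqref{eq-kl}, $\sqrt{\nu^*_j}\ge\sqrt{U_j}-\sqrt{2\delta}\ge\sqrt{U_j}/2$, so $\alpha_j\le\log4<2s$. The hypothesis then forces $j\notin\sF$, and hence $|\gamma_j|>2s$. Since $U_j>\delta$, we have $\gamma_j<0$, and so $\gamma_j<-2s$. This gives $\delta/U_j\le(1+\log4)e^{-2s}\le e^{-s}$. Here $\eta_j=-\kl(U_j,\nu^*_j)/U_j$, and therefore
\[
\eta_j^2/h_j\le4\delta^2/U_j\le4\delta'.
\]

Next let $j\in\sS\setminus\sL$. The envelope condition $U_j\alpha_j-U_j+\nu^*_j\le2\delta$ gives
\begin{equation}\label{eq-18}
U_j(1+\alpha_j)\le2\delta+2U_j\le18\delta .
\end{equation}
We claim that
\begin{equation}\label{eq-small}
\nu^*_j\le u_j\qquad\text{and}\qquad u_j\big(1+\log(u_j/\nu^*_j)\big)\le18\delta'.
\end{equation}
If $j\in\sF$, then $\log(u_j/\nu^*_j)=\alpha_j-s\in[0,\alpha_j]$, and \eqref{eq-small} follows on multiplying \eqref{eq-18} by $e^{-s}$. If $j\notin\sF$, then $u_j=U_j\ge\nu^*_j$, and \eqref{eq-18} gives $\gamma_j\ge-\log18>-2s$. The hypothesis now forces $\gamma_j>2s$, so $U_j(1+\alpha_j)\le\delta'$. This proves the claim. By \eqref{eq-small},
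\[
u_j\eta_j=-u_j\log(u_j/\nu^*_j)+\delta'(1-\nu^*_j/u_j)\in[-18\delta',\delta'],
\]
and so $\eta_j^2/h_j=(u_j\eta_j)^2/\delta'\le324\,\delta'$.

The right side of \eqref{eq-res} is therefore at most $324\,n\delta'$. For $j\in\sL$ we conclude that
\[
\Big|\sqrt{c_j}-\sqrt{\nu^*_j}\Big|\le\frac{|c_j-\nu^*_j|}{\sqrt{\nu^*_j}}\le\frac{2|\Delta_j|}{\sqrt{U_j}}=2\sqrt{h_j\Delta_j^2}\le36\sqrt{n\delta'}.
\]
For $j\in\sS\setminus\sL$ we have $c_j=0$ and $\nu^*_j\le18\delta'$ by \eqref{eq-small}. For $j\notin\sS$ we have $c_j=\nu^*_j=0$.
\end{proof}

Hence a prediction can be rejected only if some margin has just dropped and is now close to zero.

\begin{lemma}\label{lem-reject}
Let $s\ge2$ and $c=\Pre(\delta,U,U^-,\ell,s)$. If $\Cor(c,e^{-s}\delta)$ rejects, then some margin $\zeta\in\{\alpha_j,\gamma_j:j\in\sS\}$ satisfies
\[
|\zeta|\le2s\qquad\text{and}\qquad\zeta^--\zeta\ge\ell/3 .
\]
\end{lemma}

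\begin{proof}
Let $\sigma_j=\alpha^-_j-\alpha_j=\log(U^-_j/U_j)\ge0$. If $j\in\sF$, then $\sigma_j\ge\ell/3$. If $j\in\sS\setminus\sF$, then $\sigma_j<\ell/3$ and
\[
\gamma^-_j-\gamma_j=\ell-\sigma_j-\log\frac{1+\alpha_j+\sigma_j}{1+\alpha_j}\ge\ell-2\sigma_j\ge\ell/3 .
\]
By Lemma~\ref{lem-cor}(b), the hypothesis of Lemma~\ref{lem-pre} fails at some $j$. Take $\zeta=\alpha_j$ if $j\in\sF$ and $\zeta=\gamma_j$ otherwise.
\end{proof}

\subsection{The Algorithm and Its Convergence}

We now combine the two procedures. The step length $s$ is doubled after an acceptance and halved after a rejection.

\begin{algorithm}[H]
\caption{Predictor-Corrector}
\label{alg}
\begin{algorithmic}
\STATE Inputs: $M$, $b$, $w$
\STATE Start with $\delta=1$, $s=1$ and $(\nu,z,U)=\Cor(0,1)$
\FOR{$k=1,2,\dots$}
\STATE Set $c=\nu$ if $s=1$, and $c=\Pre(\delta,U,U^-,\ell,s)$ otherwise
\IF{$\Cor(c,e^{-s}\delta)$ accepts and returns $(\nu',z',U')$}
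\STATE $U^-\leftarrow U$, \quad $U\leftarrow\min\{U,\max\{U',e^{-s}U\}\}$, \quad $(\nu,z)\leftarrow(\nu',z')$
\STATE $\delta\leftarrow e^{-s}\delta$, \quad $\ell\leftarrow s$, \quad $s\leftarrow2s$
\ELSE
\STATE $s\leftarrow s/2$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\delta_k,\nu^k,z^k$ be the values of $\delta,\nu,z$ after $k$ iterations, rejected ones included, and let $\pi^k=\pi_{\nu^k}$.

\begin{theorem}\label{thm-main}
For every instance of $\mathbf{(OPT_1)}$, Algorithm~\ref{alg} is well defined, and the following statements hold for all $k\ge0$.
\begin{itemize}
\item[(a)] The policy $\pi^k$ is feasible for $\mathbf{(OPT_1)}$. In particular, $(\pi^k,\mu_E)$ is an MFE for the unknown reward $r_E$.
\item[(b)] We have $H(\pi^k)\le H(\pi^*)=\inf g\le g(z^k)\le H(\pi^k)+\delta_k/(1-\beta)$, and
\[
\|q(z^k)-\nu^*\|_1^2+\sum_{x\in\sX}\mu_E(x)\,\|\pi^k(\cdot|x)-\pi^*(\cdot|x)\|_1^2\le2\delta_k .
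\]
\item[(c)] The level satisfies
\[
\delta_k\le\exp\big(1-e^{k/(163n)}\big).
\]
Thus, for $\varepsilon\in(0,1)$, we have $\delta_k\le\varepsilon$ as soon as $k\ge163\,n\log\log(e/\varepsilon)$.
\end{itemize}
\end{theorem}

\begin{proof}
The initial call accepts by Lemma~\ref{lem-cor}(b), since $\nu^*$ is a probability vector. By Lemmas~\ref{lem-cor}(a), \ref{lem-clip} and \ref{lem-basic}(c), the algorithm maintains
\begin{equation}\label{eq-inv}
\nu\in K,\qquad D(\nu\|\nu^*)+D(\nu^*\|e^{v(z)})\le\delta,\qquad U\text{ is a $\delta$-envelope}.
\end{equation}
An iteration with $s=1$ always accepts, because $\|\sqrt\nu-\sqrt{\nu^*}\|_\infty\le\sqrt\delta\le R\sqrt{\delta/e}$. Hence $s$ stays in $\{1,2,4,\dots\}$. The first iteration has $s=1$, so $U^-$ and $\ell$ are defined before the predictor is first called. The algorithm is therefore well defined, and (a) follows from $\nu^k\in K$.

We turn to (c), which is trivial for $k=0$. Fix $k\ge1$ and put $\tau=\log(1/\delta_k)\ge1$. Suppose that $N\ge1$ of the first $k$ iterations accept, with step lengths $\ell_1,\dots,\ell_N$. These lengths sum to $\tau$. For $1\le i\le N$, let $\rho_i$ count the rejections among the first $k$ iterations that are preceded by exactly $i$ acceptances. Then $k=N+\rho$, where $\rho=\sum_i\rho_i$.

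For a margin $\zeta$, let $\zeta(i)$ be its value after $i$ acceptances. Let $\Lambda(t)=\sign(t)\log(1+|t|)$, which is increasing with derivative $1/(1+|t|)$. Define the total descent of $\zeta$ by
\[
W(\zeta)=\sum_{i=1}^N\max\big\{\Lambda(\zeta(i-1))-\Lambda(\zeta(i)),\,0\big\}.
\]
We bound the sum of $W(\zeta)$ over all $2|\sS|$ margins from above and from below.

By Lemma~\ref{lem-clip}, $\alpha_j$ is nonincreasing and decreases by at most $\tau$ in total. As $\alpha_j\ge0$,
\[
W(\alpha_j)=\log\frac{1+\alpha_j(0)}{1+\alpha_j(N)}\le\log(1+\tau).
\]
Next, $\gamma_j=\log(\delta/U_j)-\Lambda(\alpha_j)$. By Lemma~\ref{lem-clip} again, $\log(\delta/U_j)$ is nonincreasing and decreases by at most $\tau$ in total. The term $-\Lambda(\alpha_j)$ is nondecreasing and increases by at most $\log(1+\tau)$ in total. Since $\Lambda$ is increasing and $1$-Lipschitz, the increases of $\Lambda(\gamma_j)$ add up to at most $\log(1+\tau)$. Moreover $\gamma_j(0)-\gamma_j(N)\le\tau$, so the net decrease of $\Lambda(\gamma_j)$ is at most $2\log(1+\tau)$. The total descent equals the net decrease plus the sum of the increases, so $W(\gamma_j)\le3\log(1+\tau)$. Altogether,
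\begin{equation}\label{eq-upper}
\sum_\zeta W(\zeta)\le4n\log(1+\tau).
\end{equation}

For the lower bound, take $i$ with $\rho_i\ge1$. The step lengths tried after the $i$-th acceptance are $2\ell_i,\ell_i,\ell_i/2,\dots$. The last rejected one is $s=2^{2-\rho_i}\ell_i$, and $s\ge2$. Lemma~\ref{lem-reject} provides a margin with $|\zeta(i)|\le2s$ and $\zeta(i-1)\ge\zeta(i)+\ell_i/3$. Using $1+2s\le5s/2$, we obtain
\[
\Lambda(\zeta(i-1))-\Lambda(\zeta(i))\ge\int_0^{\ell_i/3}\frac{dt}{1+2s+t}\ge\log\Big(1+\frac{2^{\rho_i}}{30}\Big)\ge\frac{\rho_i}{20}.
\]
The last inequality holds because $y\mapsto\log(1+2^y/30)$ is convex, takes the value $\log(16/15)>1/20$ at $y=1$, and increases by $\log(17/16)>1/20$ from $y=1$ to $y=2$. Summing over $i$ and comparing with \eqref{eq-upper} gives
\[
\rho\le80\,n\log(1+\tau).
\]
After $k$ iterations the step length equals $2^{N-\rho}$, and it is at most $2\ell_N\le2\tau$. Hence $N-\rho\le\log_2(2\tau)\le3\log(1+\tau)$, and
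\[
k=2\rho+(N-\rho)\le163\,n\log(1+\tau).
\]
This is (c).

Finally, \eqref{eq-inv} and Lemma~\ref{lem-basic}(b),(d) give
\[
(1-\beta)\big(g(z^k)-H(\pi^k)\big)=D(\nu^k\|\nu^*)+D(\nu^*\|q(z^k))\le\delta_k,
\]
as well as $H(\pi^k)\le H(\pi^*)\le g(z)$ for all $z$. Since $\delta_k\to0$, we get $\inf g=H(\pi^*)$. Also, $D(\nu^k\|\nu^*)$ is the sum of $\mu_E(x)D(\pi^k(\cdot|x)\|\pi^*(\cdot|x))$ over the support of $\mu_E$. Pinsker's inequality now completes (b).
\end{proof}

\subsection{Counting Arithmetic Operations}

We count operations on real numbers. Arithmetic operations, comparisons and evaluations of $\exp$, $\log$ and the square root have unit cost. Note that a single gradient of $g$ already requires exponentials. We use two results on LPs as black boxes.
\begin{itemize}
\item[(LP1)] There is a deterministic algorithm that solves $\max\{\langle c,y\rangle:By\le b'\}$, for arbitrary real $B\in\R^{m'\times n'}$, $b'$ and $c$, in $O(n'(m')^2+(m')^{50})$ operations \citep{SPLP26}.
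\item[(LP2)] Let $B\in\R^{m'\times n'}$ have full row rank. For arbitrary real $b'$ and $c$, an optimal primal-dual pair of $\min\{\langle c,y\rangle:By=b',\,y\ge0\}$, or a certificate of primal or dual infeasibility, can be found in $\poly(n')\log(\kappa_B+n')$ operations \citep[Theorem~1.2 and Section~1]{DaNaVe20}.
\end{itemize}
Here the circuit imbalance $\kappa_B$ is the largest ratio $|y_i/y_j|$ of two nonzero entries of a support-minimal nonzero vector $y\in\ker B$, with $\kappa_B=1$ if the kernel is trivial. Since (LP1) comes from a recent preprint, we also record what follows from (LP2) alone.

\begin{corollary}\label{cor-ops}
Let $0<\varepsilon<1/10$.
\begin{itemize}
\item[(a)] With (LP1), Algorithm~\ref{alg} reaches $\delta_k\le\varepsilon$ within $\poly(m+n)\,\log\log(1/\varepsilon)$ operations. The polynomial is the same for all instances.
\item[(b)] With (LP2), it does so within $\poly(m+n)\,\log(\kappa_M+n)\,\log\log(1/\varepsilon)$ operations.
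\end{itemize}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm-main}(c), $O(n\log\log(1/\varepsilon))$ iterations suffice. Each solves at most $n+1$ LPs. The remaining work, including \eqref{eq-ls} and the endpoints of the intervals $I_j$, takes $\poly(m+n)$ operations.

In step 1 of the corrector, write $\nu_j$ as $\min T_j$ plus one variable for each cell. This variable ranges from zero to the length of the cell, and its cost is the slope of $\hat\varphi_j$ on the cell minus $w_j$. The slopes increase, so this is an exact LP formulation. It has $O(n^{5/2})$ bounded variables and $m$ equations. The LPs in step 3 have $n$ bounded variables and $m$ equations. The multiplier $z$ is obtained by solving the dual LP. This proves (a).

For (b), note that in each of these LPs the matrix $M'$ of the equations consists of copies of the columns of $M$. A support-minimal vector of $\ker M'$ either consists of two opposite entries on copies of one column, or uses at most one copy of each column. In the second case it corresponds to a support-minimal vector of $\ker M$. Hence $\kappa_{M'}=\kappa_M$. Adding slack variables for the upper bounds changes the kernel to $\{(y,-y):y\in\ker M'\}$, and deleting redundant rows leaves the kernel unchanged. Neither affects the circuit imbalance, so (LP2) applies with $\kappa_B=\kappa_M$.
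\end{proof}

\begin{remark}\label{rem-general}
The proofs of \eqref{eq-inv}, Theorem~\ref{thm-main}(c) and Corollary~\ref{cor-ops} use only that $K$ is a nonempty set of probability vectors. They hold for all real $M$, $b$ and $w$ with this property. This covers the linear-reward problem of \citet{AlSaAnKa26}, which has the same convex form. It also covers unconstrained geometric programming. Indeed, let $\vartheta$ lie in the convex hull of $\omega_1,\dots,\omega_n\in\R^d$, and take $M_j=(1,\omega_j)$ and $b=(1,\vartheta)$. By the identities in the proof of Lemma~\ref{lem-basic}(d), the last $d$ coordinates of $z^k$ minimize
\[
y\mapsto\log\sum_je^{w_j+\langle\omega_j-\vartheta,\,y\rangle}
\]
to within $\delta_k$. With (LP1), Problem~1.3 of \citet{BuLiNiWa20} is thus solved to accuracy $\varepsilon$ in $\poly(n+d)\log\log(1/\varepsilon)$ operations, whatever the facet gap and the weights.
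\end{remark}

\section{Conclusion}

We have shown that the maximum causal entropy IRL problem for discounted stationary MFGs can be solved at a doubly exponential rate that depends only on the number of state-action pairs. The guarantee covers the instances whose dual has no minimizer, and each iterate is an exact equilibrium with a certified duality gap.

The result concerns exact expert statistics and exact real arithmetic, and we make no claim about bit complexity. An iteration is far more expensive than a gradient step, and the degree of the polynomial in Corollary~\ref{cor-ops}(a), inherited from the LP solver, is large. Two questions remain open. One is whether the factor $n$ in the iteration bound can be replaced by an additive polynomial term. The other is whether $\log\log(1/\varepsilon)$ operations are necessary when $\exp$ and $\log$ have unit cost.

\end{document}
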